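# Delaunay-based optimization with cubic splines: a sharp threshold for the boundary projections

Claude

*Autonomous unpublished manuscript*

**Abstract** Convergence proofs for Delaunay-based derivative-free optimization assume that the Hessians of the interpolants stay bounded, whereas the method is run with cubic polyharmonic splines. We show that, in dimension $n\ge2$, these splines obey no such bound uniformly over the admissible sets of datapoints. Whether the method is reliable nonetheless depends on the parameter $r$ that decides when a trial point is projected onto the boundary. We consider the algorithm with a constant exploration weight $K$ and exact minimization of the search function, on a polytope, for objectives in $H^\sigma$ with $\sigma>2+n/2$. If $r$ is below an explicit threshold, determined by dihedral angles, then one sufficiently large $K$ gives error $O(k^{-2/n})$ after $k$ steps from every admissible initial set. For the cube the threshold is $\sqrt2$, and it is sharp when $n\ge3$. For each $r>\sqrt2$ and each $K$, a suitable admissible initial set makes the algorithm stall at a non-optimal point of a fixed polynomial plus a suitable linear function. In the plane, every finite $r$ gives convergence for large $K$.

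**Keywords** Derivative-free optimization · Delaunay triangulation · Polyharmonic splines · Linear constraints

## 1 Introduction

This paper concerns the algorithm of Beyhaghi, Cavaglieri and Bewley [5] for the problem

$$\text{minimize } f(x) \text{ over } x\in L,$$

where $L\subset\mathbb R^n$, $n\ge2$, is a polytope with nonempty interior. Each step minimizes $p-Ke$, where $p$ interpolates the data and $e$ is a piecewise quadratic uncertainty function built on a Delaunay triangulation. A minimizer close to the boundary may be projected onto it before $f$ is evaluated. A parameter $r>1$ governs these projections, and smaller values make them more frequent.

The convergence theorems of [5] hold for every $r$, provided that the Hessians of $f-p$ are bounded above throughout the run [5, condition (10)]. Later versions of the method also assume bounded Hessians [4, Assumption 1]. The computations in [5] use the cubic polyharmonic spline, with default $r=2\sqrt n$. The assumption is not verified for this spline, and irregular behavior of the surrogate has been reported in applications [1]. We therefore ask whether the guarantee holds for the interpolant that is actually used.

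Other convergence results for radial basis function methods rest on different mechanisms: density of the iterates [8], random exploration [13], or a selection of the interpolation points that keeps the model Hessians bounded [19]. For trust-region methods, steps that improve the geometry of the data cannot be dropped altogether [17]. Spline theory does not settle the question either. On arbitrary nodes, the classical local error estimate for the cubic kernel has order $3/2$ [9, 18], while $e$ has order $2$. The extra half order in [12, 14] refers to the global fill distance, and the local estimates of [10] require locally quasi-uniform nodes and exclude boundary effects.

The answer turns out to depend on $r$, which was introduced in [5] for another purpose, the control of circumradii. Take $K$ constant, the search function exactly minimized, and $f\in H^\sigma$ with $\sigma>2+n/2$. Let $\alpha$ be the largest angle between two adjacent facets of any face of $L$ of dimension at least two, including $L$ itself, and put

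$$r_*(L)=\frac1{\sin(\alpha/2)}.$$

For $r<r_*(L)$ and large $K$, we prove convergence with a rate and with no hypothesis on the interpolants (Theorem 1). The cube has $r_*=\sqrt2$. On a cube of dimension $n\ge3$ with $r>\sqrt2$, no bound on the derivatives of $f$ of order two and higher yields a $K$ that works for all initial sets (Theorem 3). This range includes the default value of $r$.

Three ideas are borrowed. The weight $|x|^{-1}$ in Sect. 3 comes from the work of Mayboroda and Maz'ya on the polyharmonic Dirichlet problem [15]. Their conclusion, bounded second derivatives, fails here, because interpolation does not prescribe gradients. The use of stationarity along a face follows [4, Lemmas 3 and 5]. Counting evaluations by level sets is standard; see [3].

Section 2 describes the algorithm and shows that the Hessian assumption can fail. Section 3 proves a substitute for it, under a geometric condition that Sect. 4 derives from the projections. Section 5 proves convergence, Sect. 6 gives the counterexample, and Sect. 7 concludes.

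## 2 The algorithm

Write $D$ for the diameter of $L$, $f^*=\min_L f$, and $F(x)$ for the smallest face of $L$ containing $x$. Balls $B(x,\rho)$ are closed. A **node set** is a finite set $S\subset L$ containing the vertices of $L$.

Fix $\sigma\in(2+n/2,\,3+n/2)$. For $M>0$, let $\mathcal F_M$ consist of the sums of an affine function and a function of $H^\sigma(\mathbb R^n)$-norm at most $M$. Every function that is smooth near $L$ agrees on $L$ with a member of some $\mathcal F_M$. Unless stated otherwise, constants $C$ depend only on $L$, $r$ and $\sigma$. By Sobolev embedding, $f\in\mathcal F_M$ is $C^2$ with $|\nabla^2f|\le CM$.

### 2.1 The uncertainty function

A Delaunay simplex $\Sigma$ of $S$, with circumcenter $c_\Sigma$ and circumradius $R_\Sigma$, defines $e_\Sigma(x)=R_\Sigma^2-|x-c_\Sigma|^2$. The uncertainty function $e$ equals $e_\Sigma$ on $\Sigma$. The following description is known [5, 16].

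**Lemma 1** *For $x\in L$,*

$$e(x)=\max_\Sigma e_\Sigma(x)=\min_\lambda\sum_{z\in S}\lambda_z|z-x|^2, \tag{1}$$

*where $\lambda$ ranges over the probability vectors on $S$ with mean $x$. If $x$ lies in a face $G$, then $e(x)\ge\operatorname{dist}(x,S\cap G)^2$.*

*Proof* No node lies inside a circumsphere, so

$$\sum\lambda_z|z-x|^2=\sum\lambda_z|z-c_\Sigma|^2-|x-c_\Sigma|^2\ge e_\Sigma(x).$$

Equality holds if $x\in\Sigma$ and $\lambda$ gives its barycentric coordinates. If $x\in G$, every admissible $\lambda$ is supported in $G$. □

### 2.2 Well-situated sets

We restate [5, Definitions 5 and 6] in terms of faces.

**Definition 1** Let $H$ be a constraint hyperplane not containing $P\in L$. Move $P$ towards its orthogonal projection $P_R$ onto $\operatorname{aff}F(P)\cap H$, as far as $L$ permits, and repeat from the new point. The procedure is abandoned if the current face is an edge or does not meet $H$. It is **complete** if $H$ is reached.

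The starting point is **poorly situated** if, for some $H$, the procedure is complete and the current point $P$ of every move satisfies

$$|P-V|>r|P-P_R|\quad\text{for all } V\in S\cap F(P)\cap H. \tag{2}$$

A node set is **well situated** if none of its points is poorly situated. When $r=\infty$, no point is poorly situated.

On a cube, a node set is thus well situated exactly when, for each node $P$ and each facet $F'$ of $F(P)$, some node $V\in F'$ satisfies $|P-V|\le r\operatorname{dist}(P,F')$.

The cubic spline $I_Sf$ is the unique interpolant of $f$ on $S$ of the form $\sum_{z\in S}w_z|x-z|^3$ plus an affine function, with $\sum w_z=0$ and $\sum w_zz=0$. With this choice, Algorithms 2 and 3 of [5] read as follows.

**Algorithm 1** *Choose $K>0$, $r>1$ and a well-situated node set $S^0$. For $k=0,1,\dots$:*

1. *Find a global minimizer $x_k$ over $L$ of $s^k=I_{S^k}f-Ke^k$, where $e^k$ is the uncertainty function of $S^k$.*
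2. *While the point is poorly situated, replace it by a corresponding complete projection. Call the result $x_k'$.*
3. *Evaluate $f(x_k')$ and set $S^{k+1}=S^k\cup\{x_k'\}$.*

Every $S^k$ is well situated. We call $\varepsilon_k=\min_{S^k}f-\min_Ls^k$ the **gap**. It is computable, and it bounds the error whenever $\min_Ls^k\le f^*$. The next lemma is essentially [5, (49)].

**Lemma 2** *We have $F(x_k')\subset F(x_k)$, and $|x_k-V|\le(1-r^{-2})^{-n/2}|x_k'-V|$ for all $V\in S^k\cap F(x_k')$.*

*Proof* Each move passes to a proper face of the current face, so there are at most $n$ moves. For a move from $P$ to $P'$ we have $V\in F(P)\cap H$. By (2),

$$|P'-V|^2\ge|P_R-V|^2=|P-V|^2-|P-P_R|^2\ge(1-r^{-2})|P-V|^2.\qquad\square$$

### 2.3 The Hessian of the spline

We use the following standard facts [7; 18, Chaps. 8, 10, 13, 16]. The native space $\mathcal N$ of the kernel $|x-y|^3$ is a space of $C^1$ functions on $\mathbb R^n$. It carries a semi-inner product $\langle\cdot,\cdot\rangle$, whose seminorm $\|\cdot\|$ vanishes exactly on affine functions.

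- **(N1)** If $\lambda$ is a finite combination of values and first derivatives that annihilates affine functions, then $u(x)=\lambda_y|x-y|^3$ belongs to $\mathcal N$, and $\langle u,v\rangle=\lambda(v)$ for $v\in\mathcal N$.
- **(N2)** The spline $I_Sv$ is orthogonal to all members of $\mathcal N$ that vanish on $S$. In particular, $\|I_Sv\|\le\|v\|$.
- **(N3)** We have $H^{(n+3)/2}\subset\mathcal N$, with $\|v\|^2=c_n\int|\xi|^{n+3}|\hat v|^2$. A dilate of a fixed smooth bump to radius $t$ therefore has seminorm $Ct^{-3/2}$.

For a unit vector $\nu$, the functional $v\mapsto\partial_\nu v(x)-\partial_\nu v(y)$ has squared norm at most $12|x-y|$ by (N1). Hence

$$|\nabla v(x)-\nabla v(y)|\le\sqrt{12}\,\|v\|\,|x-y|^{1/2}. \tag{3}$$

There is no corresponding bound on second derivatives, even for smooth data.

**Lemma 3** *Let $L=[0,1]^n$, with center $c$, and let $S_0=\{0,\frac12,1\}^n$. Suppose that $f$ is smooth and $b=\nabla(f-I_{S_0}f)(c)\ne0$. Then, for every $r>1$, the quantity $\max_L\lambda_{\max}(\nabla^2(f-I_Sf))$ is unbounded over well-situated node sets $S$.*

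*Proof* Take a unit vector $\nu\perp b$ and set

$$S=S_0\cup\{c+h\nu,\ c-h\nu-h^{7/4}b\}.$$

This set is well situated for small $h>0$. The function $u_0=f-I_{S_0}f$ vanishes on $S_0$ and is $O(h^{7/4})$ at the new nodes. Two bumps of radius $h/2$ fit these data, so $\|I_Su_0\|=O(h^{1/4})$. Rolle's theorem on the edges of $L$ and (3) give $\nabla I_Su_0=O(h^{1/4})$ on $L$.

Thus $u=f-I_Sf=u_0-I_Su_0$ has gradient $b+o(1)$ on $B(c,2h)$. It follows that $u(c-h\nu)=(|b|^2+o(1))h^{7/4}$, while $u(c)=u(c+h\nu)=0$. So $\partial_\nu^2u=(|b|^2+o(1))h^{-1/4}$ at some point. □

## 3 Bounding the gradient of the spline

In Lemma 3, nodes that are almost collinear convert an error in the transversal slope into oscillation along their line. This section bounds the spline near a node around which there is no such near-degeneracy above a given scale. Exact degeneracy must be allowed, because the algorithm places many nodes on faces.

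### 3.1 A weighted inequality

Put $R=|x|+|y|$, $Q=|x||y|+x\cdot y$ and

$$\Gamma(x,y)=|x-y|^3-|x|^3-|y|^3+3R\,x\cdot y .$$

The function $\Gamma(\cdot,y)$ and its gradient vanish at $0$, and (N1) gives

$$\langle\Gamma(\cdot,y),v\rangle=v(y)-v(0)-y\cdot\nabla v(0). \tag{4}$$

So $\Gamma$ is the reproducing kernel of $\mathcal N_0=\{v\in\mathcal N: v(0)=0,\ \nabla v(0)=0\}$.

Write $\Gamma'\succeq\Gamma''$ if $\Gamma'-\Gamma''$ is a positive semidefinite kernel on $\mathbb R^n\setminus\{0\}$. If also $\Gamma''\succeq0$, the Hilbert space of $\Gamma''$ embeds contractively in that of $\Gamma'$ [2].

**Lemma 4** *The kernel $\Gamma_1=R\,\Gamma$ is positive semidefinite. Its Hilbert space $\mathcal H$ has the following properties.*

*(a) $\big\||x|\,b\cdot x\big\|_{\mathcal H}\le|b|$ for $b\in\mathbb R^n$.*

*(b) For $t>0$ there is a function $\psi_t$, equal to $1$ for $|x|\ge t$, with $\|\psi_t(x)\,b\cdot x\|_{\mathcal H}\le C|b|/t$.*

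*(c) For $f\in\mathcal F_M$, the function $f(x)-f(0)-x\cdot\nabla f(0)$ agrees on $B(0,D)\setminus\{0\}$ with an element of $\mathcal H$ of norm at most $CM$.*

*Proof* We have $|x-y|^2=R^2-2Q$ with $0\le2Q\le R^2$. The first two terms of the binomial series of $(R^2-2Q)^{3/2}$ sum to $R^3-3RQ=|x|^3+|y|^3-3R\,x\cdot y$. Therefore

$$\Gamma=\sum_{j\ge2}a_jQ^jR^{3-2j},\qquad a_2=\frac32,\qquad \frac{a_{j+1}}{a_j}=\frac{2j-3}{j+1}\ge\frac13 .$$

Now $Q\succeq|x||y|\succeq0$ and $1/R=\int_0^\infty\exp(-\tau R)\,d\tau\succeq0$. Moreover,

$$\frac1R-\frac2{(1+|x|)(1+|y|)}=\frac{(1-|x|)(1-|y|)}{(1+|x|)(1+|y|)}\,\frac1R\succeq0 .$$

Products of positive semidefinite kernels are positive semidefinite. With $m(x)=|x|/(1+|x|)$, we obtain

$$\Gamma_1\succeq\frac32Q^2+\frac{Q}{3R}\,\Gamma\succeq\frac32Q^2+\frac23m(x)m(y)\,\Gamma\succeq0. \tag{5}$$

Since $Q^2\succeq|x||y|\,x\cdot y$, this proves (a). Since $Q^2\succeq(x\cdot y)^2$, the norm of a quadratic form in $\mathcal H$ is at most the Frobenius norm of its matrix.

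Let $\varphi\in H^\sigma$ be supported in the annulus $\frac12\le|x|\le2$. Then $\varphi/m\in\mathcal N_0$. By (5), (N3) and the homogeneity of $\Gamma_1$, which has degree $4$,

$$\|t^2\varphi(\cdot/t)\|_{\mathcal H}=\|\varphi\|_{\mathcal H}\le C\|\varphi\|_{H^\sigma}\qquad(t>0). \tag{6}$$

Choose a smooth $\chi$ supported in this annulus with $\sum_{j\in\mathbb Z}\chi(2^{-j}x)=1$ for $x\neq0$. For (b), take $\psi_t=\sum_{j\ge0}\chi(\cdot/(2^jt))$. By (6), the $j$th term contributes at most $C|b|/(2^jt)$.

For (c) we may assume $\|f\|_{H^\sigma}\le M$. Let $Tu$ be the quadratic Taylor polynomial of $u$ at $0$, and let $|u|_\sigma^2=\int|\xi|^{2\sigma}|\hat u|^2$. Then

$$\|\chi\,(u-Tu)\|_{H^\sigma}\le C|u|_\sigma .$$

Indeed, for the part of $u$ with frequencies $|\xi|>1$, this follows from $H^\sigma\subset C^2$. The remaining part has all derivatives of order at least three bounded by $C|u|_\sigma$, because $\sigma<3+n/2$.

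Apply this to $u=t^{-2}f(t\,\cdot)$ and use (6):

$$\|\chi(\cdot/t)(f-Tf)\|_{\mathcal H}\le CM\,t^{\sigma-2-n/2}.$$

Summing over $t=2^j\le2D$ and adding the quadratic part of $Tf$ proves (c). □

**Lemma 5** *Let $0\in S$, let $g\in\mathcal H$, and set $g(0)=0$. If $q=I_Sg$ and $\gamma=\|g\|_{\mathcal H}$, then*

$$|\nabla q(x)-\nabla q(0)|\le14\gamma|x|+5\big(\gamma\,|\nabla q(0)|\,|x|\big)^{1/2}\qquad(x\in\mathbb R^n).$$

*Proof* Let $z_j$ be the nonzero nodes. The functionals (4) at these points are independent, so there is a function $U=\sum w_j\Gamma(\cdot,z_j)$ interpolating $g$ on $S$. For $a\ge0$, put

$$v_j=\frac{w_j}{|z_j|+a},\qquad X=\sum v_j\Gamma_1(\cdot,z_j),\qquad Y=\sum v_j\Gamma(\cdot,z_j).$$

Then $U(x)=X(x)+(a-|x|)Y(x)$. Symmetrizing the double sum below gives

$$\langle g,X\rangle_{\mathcal H}=\sum_iv_iU(z_i)=\sum_{i,j}v_iv_j(|z_j|+a)\Gamma(z_i,z_j)=\tfrac12\|X\|_{\mathcal H}^2+a\|Y\|^2 .$$

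Hence $\|X\|_{\mathcal H}\le2\gamma$ and $a\|Y\|^2\le\gamma^2/2$.

For $x\ne0$ and a unit vector $\nu$, direct calculation gives

$$\Gamma(x,x)=4|x|^3,\qquad \partial_{\nu,x}\partial_{\nu,y}\Gamma_1(x,y)\big|_{y=x}=12|x|^2+24(\nu\cdot x)^2\le36|x|^2 .$$

Take $a=|x|$. The Cauchy–Schwarz inequality in the two spaces yields

$$|\nabla U(x)|\le|\nabla X(x)|+|Y(x)|\le6a\|X\|_{\mathcal H}+2a^{3/2}\|Y\|\le14\gamma|x| .$$

Take instead $a=0$. By Lemma 4(a), $b\cdot\sum w_jz_j=\langle X,|x|\,b\cdot x\rangle_{\mathcal H}\le2\gamma|b|$ for every $b$.

The difference $d=U-q$ vanishes on $S$ and has $\nabla d(0)=-\nabla q(0)$. By (N2) and (4),

$$\|d\|^2=\langle U,d\rangle=\nabla q(0)\cdot\sum w_jz_j\le2\gamma|\nabla q(0)| .$$

Apply (3) to $d$ and add the bound on $\nabla U$. □

### 3.2 Poised sets

The next condition is a multiscale variant of poisedness for linear interpolation [6].

**Definition 2** Fix a node $V_0$. Let $E_\rho$ be the span of $\{z-V_0: z\in S\cap B(V_0,\rho)\}$, and let $\Pi_\rho$ be the orthogonal projection onto $E_\rho$. For $b\in\mathbb R^n$, put

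$$\omega_\rho(b)=\max\left\{\frac{|b\cdot(y-z)|}{|y-z|}:\ y,z\in S\cap B(V_0,\rho),\ y\ne z\right\},$$

with $\max\emptyset=0$. Given $\kappa\ge1$ and $h>0$, the set $S$ is **$(\kappa,h)$-poised** at $V_0$ if $|\Pi_\rho b|\le\kappa\,\omega_{\kappa\rho}(b)$ for all $b$ and all $\rho\ge h$.

**Lemma 6** *Let $S$ be $(\kappa,h)$-poised at $V_0$, let $f\in\mathcal F_M$, and let $p=I_Sf$. Then, with $C$ depending also on $\kappa$,*

$$|\Pi_h\nabla(f-p)(V_0)|\le CMh,\qquad|\nabla p(x)-\nabla p(V_0)|\le CM(h+|x-V_0|).$$

*Proof* Take $V_0=0$ and $b=\nabla(f-p)(0)$. We use induction on $n-\dim E_h$.

Let $\rho_1<\dots<\rho_J$ be the radii greater than $\rho_0=h$ at which $E_\rho$ increases. Thus $J\le n$, and $J=0$ in the base case. Put $b_i=(\Pi_{\rho_i}-\Pi_{\rho_{i-1}})b$, so that $b=\Pi_hb+\sum b_i$. Since $S$ is $(\kappa,\rho_i)$-poised, the induction hypothesis gives $|b_i|\le CM\rho_i$.

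Nodes $z$ with $|z|<\rho_i$ lie in $E_{\rho_{i-1}}$, so they satisfy $b_i\cdot z=0$. The spline

$$q(x)=p(x)-f(0)-x\cdot\nabla f(0)+\sum b_i\cdot x$$

therefore agrees on $S$ with

$$f(x)-f(0)-x\cdot\nabla f(0)+\sum\psi_{\rho_i}(x)\,b_i\cdot x .$$

By Lemma 4, we may apply Lemma 5 with $\gamma\le CM$. Here $\nabla q(0)=-\Pi_hb$. Writing $\beta=|\Pi_hb|$, we get

$$|\nabla p(x)-\nabla p(0)|\le CM|x|+C(M\beta|x|)^{1/2}. \tag{7}$$

On the segment between two nodes, the derivative of $f-p$ along the segment vanishes somewhere. By (7) and the bound on $\nabla^2f$,

$$\beta\le\kappa\,\omega_{\kappa h}(b)\le CMh+C(M\beta h)^{1/2}.$$

Hence $\beta\le CMh$, and (7) gives the second claim. □

## 4 Poisedness of well-situated sets

The threshold enters through the following lemma.

**Lemma 7** *Let $S$ be well situated, with $r<\infty$, and let $P\in S$ not be a vertex. Let $\delta$ be the distance from $P$ to the relative boundary of $F(P)$. There are a facet $F'$ of $F(P)$ and a node $V\in F'$ with*

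$$\operatorname{dist}(P,\operatorname{aff}F')=\delta,\qquad|P-V|\le r\delta .$$

*If $r<r_*(L)$, then $F(V)=F'$.*

*Proof* If $F(P)$ is an edge, take its nearer endpoint. Otherwise, let $F'$ be a facet containing a nearest boundary point. That point is the orthogonal projection of $P$ onto $\operatorname{aff}F'$. The corresponding procedure in Definition 1 is complete after one move, so the failure of (2) supplies $V$.

If $F(V)\ne F'$, then $V\in F'\cap F''$ for an adjacent facet $F''$ of $F(P)$. Project $\operatorname{aff}F(P)$ onto the plane orthogonal to $F'\cap F''$. The image of $P$ lies in a wedge of opening at most $\alpha$, at distance at least $\delta$ from both bounding lines. The image of $V$ is the apex. Thus $|P-V|\ge\delta/\sin(\alpha/2)$, which forces $r\ge r_*(L)$. □

We call $V$ a **companion** of $P$. Fix $\theta\in(0,\frac14]$ such that every face of positive dimension contains a relative ball of radius $2\theta D$.

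**Definition 3** Let $G$ be a face, $z\in G$ and $a>0$. The set $S$ **samples** $G$ at $(z,a)$ if every point of $G\cap B(z,a)$ is within distance $\theta a$ of $S\cap G$.

**Lemma 8** *Let $S$ be well situated and sample $G$ at $(z,a)$. Assume that (i) $r<r_*(L)$, or (ii) $G$ is a facet of $L$ and $r<\infty$, or (iii) $G=L$. If $f\in\mathcal F_M$ and $p=I_Sf$, then*

$$|f-p|\le CMa^2\ \text{ on } G\cap B(z,a),\qquad|\nabla p(x)-\nabla p(z)|\le CM(a+|x-z|)\ \text{ on } L. \tag{8}$$

*Proof* Choose $V_0\in S\cap G$ within $\theta a$ of $z$, and put $h=2a$. For a face $F$, let $\vec F$ be its direction space and $\Pi_F$ the orthogonal projection onto $\vec F$.

*Step 1: directions in $G$.* We claim that

$$|\Pi_Gb|\le C\omega_h(b)\qquad(b\in\mathbb R^n). \tag{9}$$

Assume $\Pi_Gb\neq0$, and let $\nu$ be its direction. If $a>D$, the vertices of $G$ give (9). Otherwise, by convexity, $G\cap B(z,a)$ contains a relative ball of radius $2\theta a$, with center $c$, say. Choose nodes $y^\pm\in G$ within $\theta a$ of $c\pm2\theta a\nu$. They lie in $B(V_0,h)$ and satisfy $\nu\cdot(y^+-y^-)\ge2\theta a$ and $|y^+-y^-|\le6\theta a$. This proves (9). In particular, $\vec G\subset E_h$.

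*Step 2: chains of companions.* Disjoint faces are a positive distance apart. If a face $F$ meets $G$, Hoffman's error bound [11] gives

$$\operatorname{dist}(P,F\cap G)\le C\operatorname{dist}(P,\operatorname{aff}G)\qquad(P\in F).$$

Let $P_0=P$ be a node in $B(V_0,\rho)$. While $P_i\notin G$, take a companion $P_{i+1}$ of $P_i$. As long as $P_i$ is close enough to $G$, the set $F(P_i)\cap G$ is a nonempty proper face of $F(P_i)$. The companion then exists, and

$$|P_{i+1}-P_i|\le C\operatorname{dist}(P_i,\operatorname{aff}G).$$

Each step lowers the dimension of the face. So there is $\bar\rho=\bar\rho(L,r)>0$ such that, for $\rho\le\bar\rho$, the chain reaches $G$ within $n$ steps and satisfies

$$|P_i-P|\le C\operatorname{dist}(P,\operatorname{aff}G)\le C\rho . \tag{10}$$

*Step 3: poisedness.* We show that $S$ is $(\kappa,h)$-poised at $V_0$ for a large $\kappa=\kappa(L,r)$. In case (iii), this is (9). In the other cases, radii $\rho>\bar\rho$ are handled by the vertices of $L$ once $\kappa\bar\rho\ge D$. So let $h\le\rho\le\bar\rho$, and write $\omega=\omega_{\kappa\rho}(b)$. For large $\kappa$, all chains lie in $B(V_0,\kappa\rho)$.

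Suppose that $F'$ is a facet of a face $F$, and that $P\in F\setminus F'$ and $V\in F'$ are nodes in this ball with $|P-V|\le\mu\operatorname{dist}(P,\operatorname{aff}F')$. Splitting $P-V$ into components parallel and normal to $F'$ gives

$$|\Pi_Fb|\le(1+\mu)|\Pi_{F'}b|+\mu\omega . \tag{11}$$

In case (i), Lemma 7 shows that $F(P_{i+1})$ is a facet of $F(P_i)$. Apply (11) with $\mu=r$ along the chain, and (9) at its end. This gives $|\Pi_{F(P)}b|\le C\omega$ for every node $P\in B(V_0,\rho)$. Since each such $F(P)$ meets $G$,

$$E_\rho\subset\vec G+\sum_P\vec F(P).$$

There are only finitely many families of faces, so $|\Pi_\rho b|\le C\omega$.

In case (ii), if all nodes of $B(V_0,\rho)$ lie in $G$, then (9) suffices. Otherwise, take such a node $P\notin G$ and let $V$ be the end of its chain. By (10), we may apply (11) with $F=L$, $F'=G$ and $\mu=C$. Then $|b|\le C\omega$.

*Step 4.* Lemma 6 now gives the second inequality of (8). Since $\vec G\subset E_h$, it also gives $|\Pi_G\nabla(f-p)|\le CMa$ on $B(z,a)$. Integrating from $V_0$, where $f=p$, gives the first inequality. □

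## 5 Convergence of Algorithm 1

The argument in [5] compares the search function with $f$ at a global minimizer, which requires a Hessian bound. We make the comparison in a gap between the nodes, at the scale where sampling breaks down.

**Lemma 9** *Let $S$ be well situated with $r<r_*(L)$, and let $f\in\mathcal F_M$. There is $C_0=C_0(L,r,\sigma)$ such that, for $K\ge C_0M$, every minimizer $\bar x$ of $s=I_Sf-Ke$ satisfies $s(\bar x)\le f^*$ and*

$$f(V)-s(\bar x)\le CK|V-\bar x|^2\qquad\text{for all } V\in S\cap F(\bar x). \tag{12}$$

*Proof* Write $p=I_Sf$. Given $w\in L$, let $z$ minimize $f+K|\cdot-w|^2$ over $L$, and put $G=F(z)$. Then

$$f(z)+K|z-w|^2\le f(w),\qquad|\Pi_G\nabla f(z)|\le2K|z-w| . \tag{13}$$

The function

$$a\mapsto\max_{y\in G\cap B(z,a)}\operatorname{dist}(y,S\cap G)-\theta a$$

is continuous, nonnegative at $0$, and tends to $-\infty$. Let $a\ge0$ be its largest zero. Then $S$ samples $G$ at $(z,a')$ for every $a'>a$. Letting $a'\downarrow a$ shows that (8) holds.

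Some $y\in G\cap B(z,a)$ has $\operatorname{dist}(y,S\cap G)=\theta a$, and $e(y)\ge\theta^2a^2$ by Lemma 1. For large $C_0\ge1$, (8) and (13) give

$$s(\bar x)\le s(y)\le f(z)+2K|z-w|\,a-\tfrac12K\theta^2a^2 . \tag{14}$$

If $w$ is a global minimizer of $f$, then $z=w$, and (14) gives $s(\bar x)\le f^*$.

Now take $w=V$, and write $\Delta=f(V)-s(\bar x)$ and $\delta=|V-\bar x|$. Since $f(z)\ge s(\bar x)$, (13) gives $K|z-V|^2\le\Delta$. Then (14) gives

$$\tfrac12K\theta^2a^2\le\Delta+2a\sqrt{K\Delta},$$

so $a\le C\sqrt{\Delta/K}$. By (8), the oscillation of $\nabla p$ on the segment $[\bar x,V]$ is at most $CM(\delta+\sqrt{\Delta/K})$.

Let $\Sigma$ be a Delaunay simplex containing $\bar x$. By (1), $s_\Sigma=p-Ke_\Sigma\ge s$ on $L$, with equality at $\bar x$. So $\bar x$ minimizes $s_\Sigma$ on $L$. It lies in the relative interior of $F(\bar x)$, whence $\nabla s_\Sigma(\bar x)\cdot(V-\bar x)=0$. Since $f(V)=s(V)$,

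$$\Delta\le s_\Sigma(V)-s_\Sigma(\bar x)\le K\delta^2+\delta\operatorname*{osc}_{[\bar x,V]}\nabla p . \tag{15}$$

Thus $\Delta\le CK\delta^2+C\delta\sqrt{K\Delta}$, which implies (12). □

**Theorem 1** *Let $1<r<r_*(L)$, $f\in\mathcal F_M$ and $K\ge C_0M$. From every well-situated initial set, Algorithm 1 has the following properties.*

*(a) $0\le\min_{S^k}f-f^*\le\varepsilon_k$ for all $k$.*

*(b) For each $\varepsilon>0$, at most $C(K/\varepsilon)^{n/2}$ iterations have $\varepsilon_k>\varepsilon$. Consequently, $\min_{S^k}f-f^*\le CKk^{-2/n}$ for $k\ge1$.*

*(c) Suppose also that the set $X^*$ of global minimizers is finite, and that $f-f^*\ge\mu\operatorname{dist}(\cdot,X^*)^2$ on $L$ for some $\mu>0$. Then only $O(\log(1/\varepsilon))$ iterations have $\varepsilon_k>\varepsilon$, with a constant depending also on $f$ and $K$.*

*Proof* Part (a) is the first assertion of Lemma 9.

Suppose that $j<k$, $\varepsilon_k>\varepsilon$ and $F(x_j')=F(x_k')$. Lemmas 2 and 9, with $V=x_j'$, give

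$$\max\{\varepsilon,\ f(x_j')-f^*\}\le f(x_j')-s^k(x_k)\le CK|x_j'-x_k'|^2 . \tag{16}$$

The points produced by iterations with gap above $\varepsilon$ are therefore $\sqrt{\varepsilon/(CK)}$-separated within the relative interior of each face. Their number is at most $C(1+K/\varepsilon)^{n/2}$. Taking a vertex of $F(x_k)$ in (12) shows that $\varepsilon_k\le CK$, so the term $1$ can be dropped. The error bound in (b) follows from (a), because the error is nonincreasing.

For (c), group these points by their face and by the integer $i\ge0$ with

$$2^i\varepsilon\le\max\{\varepsilon,f(x_j')-f^*\}<2^{i+1}\varepsilon .$$

By (16), each group is $\sqrt{2^i\varepsilon/(CK)}$-separated. It lies within distance $\sqrt{2^{i+1}\varepsilon/\mu}$ of $X^*$, so its size is bounded independently of $i$ and $\varepsilon$. There are $O(\log(1/\varepsilon))$ groups. □

For larger $r$, the argument survives when the minimizer is suitably located.

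**Theorem 2** *Let $f\in\mathcal F_M$ and $1<r\le\infty$. Suppose that some global minimizer is a vertex or an interior point of $L$, or that $r<\infty$ and some global minimizer lies in the relative interior of a facet. If $K\ge CM$, then from every well-situated initial set*

$$0\le\min_{S^k}f-f^*\le\varepsilon_k\to0 .$$

*In particular, this holds for all $f\in\mathcal F_M$ when $n=2$ and $r<\infty$.*

*Proof* If the minimizer is a vertex, it is a node, and $\min s^k\le f^*$. In the other cases, take it as $w$ in the derivation of (14), using case (ii) or (iii) of Lemma 8.

Inequality (15) holds for every $r$. By (3) and (N2), it gives $\Delta\le K\delta^2+CM\delta^{3/2}$. Together with Lemma 2, this shows that iterations with $\varepsilon_k>\varepsilon$ produce uniformly separated points in the relative interior of each face. Hence there are finitely many such iterations. □

## 6 Failure above the threshold

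Let $L=[0,1]^n$ with $n\ge3$. Write $x=(t,y)$ with $y=(y_2,\dots,y_n)$, and let $\mathbf e_1,\dots,\mathbf e_n$ be the coordinate vectors. When $r>\sqrt2$, a point near an edge can use a single node on that edge to satisfy the condition for two facets. One transversal slope of the spline is then left uncontrolled. We use it to raise the spline along the edge and hide the minimizer.

We first extend univariate splines from the edge to $\mathbb R^n$.

**Lemma 10** *Let $\phi\in C^1(\mathbb R)$ be a polynomial of degree at most three on $[0,\beta]$, and let it equal affine functions $\phi_-$ and $\phi_+$ on the two sides of this interval. Put*

$$\Phi(x)=\frac1{12}\int_0^\beta\phi''(\tau)\,\partial_\tau^2|x-\tau\mathbf e_1|^3\,d\tau+\frac{\phi_-(t)+\phi_+(t)}2 . \tag{17}$$

*Then $\Phi(t,0)=\phi(t)$, $\nabla_y\Phi(t,0)=0$, and $\nabla\Phi$ is locally Lipschitz. Moreover $\Phi\in\mathcal N$ and, with derivatives of $\phi$ taken inside the interval,*

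$$\langle\Phi,v\rangle=\frac1{12}\Big[\phi''(\tau)\,\partial_tv(\tau\mathbf e_1)-\phi'''(\tau)\,v(\tau\mathbf e_1)\Big]_{\tau=0}^{\beta}. \tag{18}$$

*Proof* On the axis, the first term of (17) is $\frac12\int\phi''(\tau)|t-\tau|\,d\tau$. So $\Phi(\cdot,0)$ has second derivative $\phi''$ and equals $\phi_+$ for large $t$. Also, $\Phi$ is even in $y$. Two integrations by parts express $\Phi$, up to an affine function, through the kernel and its first derivative at the endpoints. This gives the regularity, and (N1) gives (18). □

**Theorem 3** *For each $n\ge3$ there is a polynomial $g$ with the following property. For every $r>\sqrt2$ and every $K>0$, there are a linear function $\ell$ and a well-situated node set $S^0\subset[0,1]^n$ such that Algorithm 1, applied to $f=g+\ell$, satisfies*

$$S^k=S^0\quad\text{and}\quad\varepsilon_k=0\quad\text{for all }k,\qquad\text{although}\quad\min_{S^0}f>f^* .$$

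*Proof* *Step 1: the objective.* Let $\Phi_0$ be the extension (17) of $t^2$ on $[0,1]$. Set

$$g=t^2+y_2-y_3+|y|^2\pi(x),$$

where $\pi$ is a multilinear polynomial chosen so that $g=\Phi_0$ at all vertices with $y\ne0$. Put

$$A=(K+2)^2,\qquad\Lambda=\max_L|\nabla\Phi_0|+(n+1)K+2,\qquad\ell=-\frac h2\,t+\Lambda\sum y_i .$$

Here $h>0$ will be small. Constants in this proof may depend on $n$, $K$ and $r$, but not on $h$ unless so indicated. Since $f(t,0)=t(t-h/2)$, we have $f(0)=0$ and $f^*\le-h^2/16$.

Let $\Phi_1$ be the extension of $\phi_1(t)=At(h-t)^2/h$ on $[0,h]$. Then $\phi_1''=O(1)$, and the affine pieces are $Aht$ and $0$. Second derivatives of $|x|^3$ are Lipschitz, so (17) shows that $\Phi_1$ and $\nabla\Phi_1$ are $O(h)$ on $L$. We will make the spline close to

$$q=\Phi_0+\Phi_1+\ell .$$

*Step 2: the nodes.* Fix $\xi\in(0,1)$ with $2+\xi^2<r^2$. For a number $\eta\in(0,h^2]$ chosen below, let $S=S^0$ consist of:

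- the vertices of $L$;
- a grid on the segment $[h\mathbf e_1,\mathbf e_1]$, including its ends, with spacing at most $\eta$;
- the points $P=\eta(\mathbf e_2+\mathbf e_3)$ and $P'=P+\xi\eta(\mathbf e_1+Ah\,\mathbf e_2)$.

Only $P$ and $P'$ could be poorly situated. For the facets $y_2=0$ and $y_3=0$ of their faces, use the node $0$. The distance ratio is $\sqrt2$ for $P$ and $\sqrt{2+\xi^2}+O(h)$ for $P'$. For the facet $t=0$ of $F(P')$, use $P$. For a facet on which the $i$th coordinate is $1$, use $\mathbf e_i$. These last ratios tend to $1$. So $S$ is well situated for small $h$.

*Step 3: the spline.* Let $p=I_Sf$ and $d=p-q$. We claim that $\|d\|=O(h)$. Write $d=I_S(f-q)-v$, where $v=q-I_Sq$.

The function $f-q=g-\Phi_0-\Phi_1$ vanishes at the nodes on the $t$-axis and is $O(h)$ at the other vertices. Its gradient at $0$ is

$$-Ah\,\mathbf e_1+\mathbf e_2-\mathbf e_3,$$

which is orthogonal to both $P$ and $P'$. Its values at these two nodes are therefore at most $C_h\eta^2$ in modulus, with $C_h$ independent of $\eta$. Fit the data with bumps of radius $\frac12$ at the vertices off the axis and of radius $\xi\eta/2$ at $P$ and $P'$. By (N2) and (N3),

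$$\|I_S(f-q)\|\le Ch+CC_h\eta^{1/2}.$$

Choose $\eta$ so small that $C_h\eta^{1/2}\le h$.

The function $v$ vanishes on $S$. By (N2) and (18),

$$\|v\|^2=\langle q,v\rangle\le C\big(|\partial_tv(0)|+|\partial_tv(h\mathbf e_1)|+|\partial_tv(\mathbf e_1)|\big).$$

Rolle's theorem between neighboring grid points and (3) bound the last two terms by $C\eta^{1/2}\|v\|$. The same argument on $[P,P']$ and on $[0,\mathbf e_2]$ gives

$$|\partial_tv(0)+Ah\,\partial_{y_2}v(0)|\le C\eta^{1/2}\|v\|,\qquad|\partial_{y_2}v(0)|\le C\|v\| .$$

Hence $\|v\|=O(h)$, and the claim follows. Since $d=O(h)$ at the vertices, the mean value theorem and (3) also give $\nabla d=O(h)$ on $L$.

*Step 4: the search function on the edge.* Let $s=p-Ke$. The function $d$ vanishes at the nodes on the $t$-axis. For $0\le t\le h$, Rolle's theorem and (3) give $\partial_td(t,0)=O(h^{3/2})$. So $|d(t,0)|\le t(h-t)$ for small $h$. Also $e(t,0)=t(h-t)$ there. With $u=1-t/h$,

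$$s(t,0)\ge th\left[\tfrac12-(K+2)u+(K+2)^2u^2\right]\ge\tfrac14th .$$

For $h\le t\le1$, we have $q(t,0)\ge h^2/2$, $d(t,0)=O(h\eta)$ and $e(t,0)\le\eta^2$. Thus $s(t,0)>0$ for all $t\in(0,1]$ when $h$ is small.

*Step 5: the search function off the edge.* Let $y\neq0$ and $m=\max y_i$, so that

$$(t,y)=(1-m)(t,0)+m(t,y/m).$$

In (1), mix optimal weights for $(t,0)$ with any admissible weights for $(t,y/m)$. This gives

$$e(t,y)\le e(t,0)+|y|^2+nm\le e(t,0)+(n+1)\sum y_i .$$

For small $h$, the choice of $\Lambda$ ensures that $\partial_{y_i}p\ge(n+1)K+1$ on $L$. Hence $s(t,y)\ge s(t,0)+\sum y_i$.

The origin is therefore the unique minimizer of $s$, and $s(0)=f(0)=0=\min_Sf$. It is a vertex, so it is already a node and is not projected. The algorithm repeats this step forever, while $f^*<0$. □

*Remark 1* All objectives in Theorem 3 have the same Hessian, and on $L$ they belong to a single class $\mathcal F_M$. So the threshold in Theorem 1 cannot be raised for the cube when $n\ge3$. The error bound [5, (53a)] evaluates to zero in this example. This does not contradict [5, Theorem 4], whose Hessian hypothesis fails here.

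*Remark 2* The proof also works for $n=2$ and $r=\infty$, with $P=0$ and the term $-y_3$ omitted. Thus the projections cannot be dropped from Theorem 2, even in the plane.

## 7 Conclusions

With cubic splines, the boundary projections of [5] control the transversal slopes of the interpolant as well as the circumradii. Call $r$ *safe* if, for each $M$, some $K$ makes Algorithm 1 converge to the global minimum for every $f\in\mathcal F_M$ and every well-situated initial set.

- On every polytope, each $r<r_*(L)$ is safe, with error $O(k^{-2/n})$. The error decays geometrically if $f$ grows quadratically away from finitely many minimizers.
- In the plane, every finite $r$ is safe. On the square, $r=\infty$ is not.
- On a cube of dimension at least three, each $r<\sqrt2$ is safe and no $r>\sqrt2$ is.

We have not treated $r=\sqrt2$, sharpness on other polytopes, or the adaptive choice of $K$ in [5]. The initial sets of Theorem 3 are specially constructed, and the minimum they hide is shallow when $K$ is large. Whether a comparable failure can develop from the vertices alone remains open.
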